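\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\tr}{tr}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\REG}{\mathcal{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\A}{\boldsymbol{A}}
\newcommand{\B}{\boldsymbol{B}}
\newcommand{\G}{\boldsymbol{G}}
\newcommand{\M}{\boldsymbol{M}}
\newcommand{\N}{\boldsymbol{N}}
\newcommand{\X}{\boldsymbol{X}}
\renewcommand{\P}{\boldsymbol{P}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\lk}{\lambda_{1:k}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A short proof of the regret bound for\\ PCA with Gaussian perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

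\begin{document}
\maketitle

\begin{abstract}
Online learning of a subspace is cheap if the learner only has to find a few leading
eigenvectors per trial. Kot{\l}owski and Warmuth analyzed such a learner for rank $k$
Principal Component Analysis in $\RR^n$: it follows the leader after adding a symmetric
Gaussian matrix to the data. Their theorem bounds its regret over $T$ trials by
$2n^{1/4}\sqrt{kT}$ for rank one instances and by $2k\sqrt{nT}$ for dense instances.

We give a short proof of this theorem, for the same algorithm and the same noise levels.
Its main step is a deterministic bound on the area under a function of one variable.
No matrix density, change of measure or Hessian is needed. The constant improves from
$2$ to $1.82$, even after restoring a factor of $\sqrt2$ that is missing from an
eigenvalue estimate in the original proof.
\end{abstract}

\section{Introduction}

Principal Component Analysis (PCA) looks for the $k$-dimensional subspace of $\RR^n$ that
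retains most of the squared length of the data. In the online version \citep{pca}, the
learner must commit to a rank $k$ projection matrix $\P_t$ before it sees the point $\x_t$,
and then gains $\|\P_t\x_t\|^2=\tr(\P_t\x_t\x_t^\top)$. Its \emph{regret} is the amount by
which its total gain falls behind that of the best fixed projection. The classical
algorithms with optimal regret \citep{nie} diagonalize an $n\times n$ matrix in every trial.
\emph{Follow the Perturbed Leader} (FPL) \citep{hannan,fpl} needs only the top $k$
eigenvectors of a noisy version of the cumulative data matrix. \citet{kw} showed that with
Gaussian noise its regret is $O(n^{1/4}\sqrt{kT})$, and $O(k\sqrt{nT})$ when the instances
$\x_t\x_t^\top$ are replaced by dense matrices $\X_t$.

The work in such an analysis is to show that one more instance does little harm to the
perturbed leader. The original proof does this by shifting the density of the noise matrix
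and differentiating under the integral sign. In this paper we replace that calculation by a
fact which involves no randomness. Move the data matrix along a line in the direction of the
new instance. At each point of the line, record how far the leader falls behind once the
instance is added. \emph{The area under this curve is at most half the largest possible gain
in the trial} (Lemma~\ref{l:area}). The noise only serves to pick a random point on the line,
so the expected cost of the trial is at most this area times the height of a scalar Gaussian
density. The theorem follows by summing over trials, with one argument for both kinds of
instances.

\paragraph{Related work.}
Gaussian FPL for rank one instances was first analyzed by \citet{dwork}, through differential
privacy and with an extra logarithmic factor in $T$. \citet{kw}, working independently,
compare FPL with a fictitious player who sees the current instance, and interpolate between
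the two. \citet{smoothing} treat FPL as the gradient of a smoothed potential, and bound the
Hessian of the potential or invoke the smoothing lemma of \citet{duchi}.
\citet{spectral} apply this method to PCA and obtain the rank one rate, with a fixed noise
level and an unspecified constant. (They also state a better dense rate for a different noise
level, which we neither use nor reprove.) The recent analysis of Gaussian FPL on finite action
sets by \citet{negrea} also goes through the Hessian. Better dependence on $n$ without
diagonalization is possible with other algorithms; see \citet{ftcl} for $k=1$.

Two ingredients of our proof are borrowed. The telescoping sum, including the treatment of a
growing noise level, is the decomposition of \citet{smoothing}. We write it before taking
expectations, so that the smoothed potential never has to be differentiated. Freezing all but
one coordinate of the noise is also an old device. It appears in the experts analysis of
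\citet{fpl} and, together with monotonicity of the leader, in \citet{agarwal} and
\citet{suggala}. Bounding a density by its maximum and then integrating a monotone spectral
quantity is the idea behind the estimate of \citet{wegner} for random Schr\"odinger operators.
Our contribution is to take the instance itself as the free direction and to use the area
bound in place of the whole stability analysis.

\paragraph{The constant.}
The original proof uses the estimate $\EX[\lambda_1(\N)]\le\sigma\sqrt n$ for the top
eigenvalue of a Gaussian matrix whose off-diagonal entries have variance $\sigma^2/2$. This
fails for large $n$, because the edge of Wigner's semicircle for this matrix is at
$\sigma\sqrt{2n}$. With the correct value, that proof gives the constant
$\sqrt2+\sqrt{2/\pi}\approx2.21$ instead of $2$. So does the familiar shortcut of comparing
FPL with the fictitious player through the total variation distance between two Gaussians.
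The area bound halves the second summand, as a second-order expansion of the smoothed
potential would. Hence the theorem is true as it was stated.

\section{Problem setting}

Let $1\le k\le n$, and let $\PP$ be the set of orthogonal projection matrices of rank $k$ on
$\RR^n$. The instances $\X_1,\ldots,\X_T$ form an arbitrary fixed sequence of symmetric
matrices with eigenvalues in $[0,1]$. This is the \emph{dense} case. In the \emph{sparse}
case we also require that $\X_t=\x_t\x_t^\top$ with $\|\x_t\|\le1$. In trial $t$ the learner
draws $\P_t\in\PP$, knowing only the earlier instances, and gains $\tr(\P_t\X_t)$.

For a symmetric matrix $\A$, write $\|\A\|_F=\sqrt{\tr(\A^2)}$ and
\[
 \lk(\A)~=~\max_{\P\in\PP}\tr(\P\A).
\]
This maximum is the sum of the $k$ largest eigenvalues of $\A$. Being a maximum of linear
functions, it is subadditive and positively homogeneous. The \emph{leader} $\P(\A)$ is a
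projection attaining the maximum, with ties broken by any measurable rule. With
$\X_{\le t}=\sum_{q\le t}\X_q$ and $\X_{<t}=\X_{\le t-1}$, the regret is
\[
 \REG~=~\lk(\X_{\le T})-\sum_{t=1}^T\EX[\tr(\P_t\X_t)].
\]

\section{The algorithm and its regret}

FPL draws a symmetric noise matrix $\N_t$ and plays
\[
 \P_t~=~\P(\X_{<t}+\N_t).
\]
After an instance $\X$ is added to a matrix $\A$, the old leader $\P(\A)$ may no longer be
the best projection. We call its distance from the best gain the \emph{shortfall}:
\begin{equation}\label{eq:shortfall}
 \Delta(\A,\X)~=~\lk(\A+\X)-\lk(\A)-\tr(\P(\A)\X).
\end{equation}
It is nonnegative, because the two subtracted terms add up to $\tr(\P(\A)(\A+\X))$. The next
lemma says that it cannot be large on a long stretch of any line parallel to $\X$.

\begin{lemma}\label{l:area}
For every symmetric $\M$ and positive semidefinite $\X$,
\[
 \int_{-\infty}^{\infty}\Delta(\M+y\X,\X)\dd y~\le~\tfrac12\,\lk(\X).
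\]
\end{lemma}

\begin{proof}
Let $r=\lk(\X)$ and
\[
 h(y)~=~\lk(\M+y\X)~=~\max_{\P\in\PP}\big\{\tr(\P\M)+y\tr(\P\X)\big\}.
\]
This is a maximum of lines with slopes in $[0,r]$. So $h$ is nondecreasing and $r$-Lipschitz,
and in particular it is the integral of its derivative, which exists almost everywhere. The
line of the leader $\P(\M+y\X)$ touches $h$ from below at $y$, so its slope is $h'(y)$
wherever $h'(y)$ exists. Thus the integrand equals $h(y+1)-h(y)-h'(y)$ almost everywhere. For
$a<b$,
\[
 \int_a^b\big(h(y+1)-h(y)-h'(y)\big)\dd y
 ~=~\int_0^1\Big(\underbrace{h(b+s)-h(b)}_{\le\,rs}\Big)\dd s
   -\int_0^1\Big(\underbrace{h(a+s)-h(a)}_{\ge\,0}\Big)\dd s
 ~\le~\frac r2 .
\]
Let $a\to-\infty$ and $b\to\infty$.
\end{proof}

For example, take $k=1$, $\M=\mathbf 0$ and $\X=\mathrm{diag}(1,0)$. Then $h(y)=\max\{y,0\}$,
and the graph of the shortfall is a triangle of height $1$ over the interval $[-1,0]$.

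The noise is that of \citet{kw}. Let $\G$ be an $n\times n$ matrix with independent
$\mathcal N(0,\sigma^2)$ entries, and put\footnote{The regret depends only on the distribution
of each $\N_t$ separately. The theorem therefore also holds if $\N$ is redrawn in every trial,
or if $\N_t$ is a sum of $t$ independent copies of $\N$.}
\[
 \N=\tfrac12(\G+\G^\top),\qquad \N_t=\sqrt t\,\N\quad(t\ge0).
\]
We need two standard properties of this centered Gaussian matrix. For symmetric $\A$ we have
$\tr(\N\A)=\sum_{i,j}\G_{ij}\A_{ij}$, and so for symmetric $\A$ and $\B$,
\begin{equation}\label{eq:cov}
 \EX[\tr(\N_t\A)\tr(\N_t\B)]~=~t\sigma^2\tr(\A\B).
\end{equation}
The second property is the classical bound on the largest eigenvalue \citep{ds}:
\begin{equation}\label{eq:goe}
 \EX[\lambda_1(\N)]~\le~\sigma\sqrt{2n}.
\end{equation}
Since the normalization matters here, we recall its derivation in the Appendix.

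\begin{theorem}\label{t:main}
Let $c=\sqrt2+1/\sqrt{2\pi}<1.82$. For every $T$, FPL with the noise $\N_t$ satisfies the
following bounds.
\begin{itemize}
\item In the dense case, with $\sigma^2=1$,
\[
 \REG~\le~c\,k\sqrt{nT}~\le~2k\sqrt{nT}.
\]
\item In the sparse case, with $\sigma^2=\frac1{k\sqrt n}$,
\[
 \REG~\le~c\,n^{1/4}\sqrt{kT}~\le~2n^{1/4}\sqrt{kT}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $\Delta_t=\Delta(\X_{<t}+\N_t,\X_t)$. By \eqref{eq:shortfall} and subadditivity,
\begin{align*}
 \lk(\X_{\le t}+\N_t)-\tr(\P_t\X_t)-\Delta_t
 &~=~\lk(\X_{<t}+\N_t)\\
 &~\le~\lk(\X_{\le t-1}+\N_{t-1})+\big(\sqrt t-\sqrt{t-1}\big)\lk(\N).
\end{align*}
Sum over $t$ and take expectations. The noise has mean zero, so Jensen's inequality gives
$\EX[\lk(\X_{\le T}+\N_T)]\ge\lk(\X_{\le T})$, and we obtain
\begin{equation}\label{eq:sum}
 \REG~\le~\sqrt T\,\EX[\lk(\N)]+\sum_{t=1}^T\EX[\Delta_t].
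\end{equation}

To bound $\EX[\Delta_t]$ we may assume $\X_t\ne\mathbf 0$, since otherwise $\Delta_t=0$. Split
off the component of the noise along $\X_t$:
\[
 \X_{<t}+\N_t~=~\M+z\X_t,\qquad\text{where}\quad
 z=\frac{\tr(\N_t\X_t)}{\|\X_t\|_F^2}.
\]
By \eqref{eq:cov}, $z$ is a centered Gaussian with variance $v=t\sigma^2/\|\X_t\|_F^2$, and
for every symmetric $\B$,
\[
 \EX[z\tr(\M\B)]~=~\EX[z\tr(\N_t\B)]-\EX[z^2]\tr(\X_t\B)~=~v\tr(\X_t\B)-v\tr(\X_t\B)~=~0.
\]
Being jointly Gaussian, $z$ and $\M$ are therefore independent. Condition on $\M$, bound the
density of $z$ by its maximum $1/\sqrt{2\pi v}$, and apply Lemma~\ref{l:area}:
\begin{equation}\label{eq:step}
 \EX[\Delta_t\mid\M]
 ~\le~\frac1{\sqrt{2\pi v}}\int_{-\infty}^{\infty}\Delta(\M+y\X_t,\X_t)\dd y
 ~\le~\frac{\lk(\X_t)\,\|\X_t\|_F}{2\sigma\sqrt{2\pi t}}.
\end{equation}

Insert \eqref{eq:goe} and \eqref{eq:step} into \eqref{eq:sum}, using
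$\lk(\N)\le k\lambda_1(\N)$ and $\sum_{t\le T}1/\sqrt t\le2\sqrt T$:
\[
 \REG~\le~\sigma k\sqrt{2nT}+\frac{\sqrt T}{\sigma\sqrt{2\pi}}\,
 \max_t\,\lk(\X_t)\|\X_t\|_F .
\]
The maximum is at most $k\sqrt n$ in the dense case and at most $1$ in the sparse case.
Substituting $\sigma=1$ and $\sigma=k^{-1/2}n^{-1/4}$, respectively, gives the two bounds.
\end{proof}

\section{Conclusions}

We proved the regret bounds of \citet{kw} from a telescoping sum and an integral in one
variable. The only input from random matrix theory is \eqref{eq:goe}, which the original proof
needs as well. Lemma~\ref{l:area} uses nothing about projections except that their gains are
linear and lie in $[0,r]$, so it holds for every compact decision set with this property. In
\eqref{eq:step}, the Gaussian distribution serves only to bound the conditional density of the
noise along the instance. The dependence of the regret on $n$, $k$ and $T$ is the same as in
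the original theorem.

\appendix

\section{Proof of inequality (\ref{eq:goe})}

This is the standard comparison argument \citep[see][]{ds}. We use the Sudakov--Fernique
inequality \citep[Theorem~7.2.11]{vershynin}: if $(Y_{\bu})$ and $(Z_{\bu})$ are centered
Gaussian processes with continuous paths on the unit sphere, and
$\EX[(Y_{\bu}-Y_{\bv})^2]\le\EX[(Z_{\bu}-Z_{\bv})^2]$ for all $\bu,\bv$, then
$\EX[\max_{\bu}Y_{\bu}]\le\EX[\max_{\bu}Z_{\bu}]$.

Take $Y_{\bu}=\bu^\top\N\bu$ and $Z_{\bu}=\sqrt2\,\sigma\,\bxi^\top\bu$, where $\bxi$ is a
standard Gaussian vector in $\RR^n$. For unit vectors with $\rho=\bu^\top\bv$, identity
\eqref{eq:cov} gives
\[
 \EX[(Y_{\bu}-Y_{\bv})^2]=\sigma^2\|\bu\bu^\top-\bv\bv^\top\|_F^2
 =2\sigma^2(1-\rho^2)\le4\sigma^2(1-\rho)=\EX[(Z_{\bu}-Z_{\bv})^2].
\]
Hence $\EX[\lambda_1(\N)]\le\sqrt2\,\sigma\,\EX\|\bxi\|\le\sigma\sqrt{2n}$. \qed

\end{document}
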